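# Optimal Inapproximability of Conjunctive Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conjunctive cluster is a biclique in the bipartite graph of points and attributes. Mishra, Ron and Swaminathan showed how to find, in quasi-polynomial time, a nearly complete subgraph with almost as many edges as the largest biclique, and they asked for a polynomial-time algorithm. We show that even an $N^{1-\delta}$-approximation in polynomial time, on graphs with $N$ vertices per side, would solve 3SAT in randomized time $2^{O(n/\log^B n)}$ for every constant $B$. This remains true if the output need only have density 1%. A single attribute already gives an $N$-approximation. The result follows from a reduction whose graphs either contain a biclique with $N^{1-\delta}$ vertices per side or contain no $K_{t,t}$, where $t=(\log N)^{o(1)}$.

**Keywords:** conceptual clustering, maximum edge biclique, hardness of approximation, Gowers norms

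## 1. Introduction

Suppose that a retailer knows that a large group of customers all bought the same long list of products, but knows neither the group nor the list. The retailer would settle for a much smaller group and a much shorter list, with each customer buying only a fraction of the list. We ask whether even this can be found efficiently.

Mishra, Ron, and Swaminathan (2004) model the data as a bipartite graph $G=(U,W,E)$ of points and attributes. They relax the maximum edge biclique problem by allowing the output to be an *$\epsilon$-biclique*, in which each point may miss an $\epsilon$-fraction of the attributes. If the optimum biclique occupies fractions $\rho_U$ and $\rho_W$ of the two sides, their algorithm nearly matches its size. For fixed $\epsilon$, the running time is quasi-polynomial in $1/\rho_U$ and $1/\rho_W$. They leave open whether this dependence can be made polynomial.

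Their algorithm shows that the relaxed problem is not NP-hard unless NP has randomized quasi-polynomial algorithms. Hardness results for exact bicliques therefore do not settle its complexity, and one might hope for a good polynomial-time approximation.

### 1.1. Our results

*A gap theorem for bicliques.* For all constants $\delta>0$ and $B$, we reduce 3SAT formulas of size $n$ to graphs with $N=2^{\Theta(n/\log^B n)}$ vertices per side. Satisfiable formulas give a biclique with $N^{1-\delta}$ vertices per side. Unsatisfiable formulas give a graph with no $K_{t,t}$, where $t\le 2^{(\log\log N)^\delta}$ (Theorem 1). The second graph thus lacks even the logarithmic-size bicliques that a random graph has.

*Conjunctive clustering.* Assume that, for some constant $B$, 3SAT has no randomized $2^{O(n/\log^B n)}$-time algorithm. Then no polynomial-time algorithm finds a subgraph of constant density with $N^{1+\delta}$ edges, even in a graph that has a biclique with $N^{2-2\delta}$ edges (Theorem 2). The trivial ratio $N$ is therefore optimal up to the factor $N^{\delta}$, for every $\delta>0$. In particular, polynomial dependence on $1/\rho_U$ and $1/\rho_W$ is impossible even if the relative size of the cluster may drop to any fixed power of $\rho_U\rho_W$.

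*A worst-case planted biclique problem.* Under the same assumption, a graph with a biclique of side $N^{1-\delta}$ cannot be efficiently distinguished from one in which all subgraphs of side at least $N^\delta$ have density $1/2\pm\delta$ (Theorem 3).

The reduction is unconditional. The assumption used in its consequences is stronger than the Almost-Exponential Time Hypothesis, and we discuss it in Section 2.

### 1.2. The reduction

As in the reduction of Feige et al. (1996) for cliques, a vertex makes assertions about a probabilistically checkable proof, and adjacency means consistency. For bicliques there is an obstacle: the two sides can be consistent by speaking about disjoint halves of the proof. If a vertex makes $j$ independent assertions, it stays in one half with probability $2^{-j}$. This is the same as the probability that it is truthful.

We cut the proof into blocks of polylogarithmic length and encode each block as a homogeneous polynomial of constant degree. A vertex of $W$ *probes* each polynomial on a random Boolean cube. Since the degree is low, its answer has far fewer bits than the cube has points. By homogeneity, an assertion about a point is also an assertion about the line through that point and the origin. Our main lemma shows that these lines behave like independent samples. Avoiding part of the encoding is then much less likely than being truthful.

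A vertex of $U$ contains accepting views of the verifier, together with local decodings that tie those views to the polynomials. A matching vector code keeps the decodings short.

### 1.3. Related work

*Exact bicliques.* Maximum edge biclique is NP-hard (Peeters, 2003). Inapproximability was shown under an average-case assumption by Feige (2002), and by Ambühl, Mastrolilli, and Svensson (2011) using the quasi-random PCP of Khot (2006). Ratios $N^{1-\delta}$ for biclique problems follow from strengthenings of the Unique Games Conjecture (Bhangale et al., 2017; Manurangsi, 2018). See Manurangsi (2026a) for a recent account. These statements do not exclude large $\epsilon$-bicliques.

*Dense subgraphs.* The closest work is by Braverman et al. (2017) and Manurangsi (2026b), who show that it is hard to find a dense $k$-vertex subgraph in a graph with a $k$-clique. Their gap is in density. In particular, Manurangsi's graphs contain bicliques of side $N^{1-o(1)}$ whether or not the formula is satisfiable. We borrow his method of bounding copies of $K_{t,t}$ by a union bound over sets of literals. Manurangsi, Rubinstein, and Schramm (2021) obtain related hardness results from a planted clique hypothesis.

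*Techniques.* Constant-degree polynomials with Hadamard-encoded values appear in Khot (2006). Our code is a variant of that of Efremenko (2012), which builds on Barrington, Beigel, and Rudich (1994) and Grolmusz (2000). Private information retrieval with rate near one and short queries is due to Fosli et al. (2022). Our version aligns the unwanted terms in the spirit of Jia, Sun, and Jafar (2019). The verifier is the graph test of Samorodnitsky and Trevisan (2000), extended to large alphabets by Engebretsen (2004) and analyzed as in Håstad and Wigderson (2003). Sampling a graph product goes back to Berman and Schnitger (1992). To our knowledge, the probes and their analysis are new.

### 1.4. Overview

Section 2 gives definitions and the results that we quote. Sections 3 and 4 construct the assertions made by $W$ and by $U$, respectively. Section 5 proves the gap theorem, and Section 6 derives its consequences. The appendix analyzes the verifier.

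## 2. Preliminaries and problem definitions

Logarithms are base 2, and $\mu(X)$ is the density of a set $X$ in its ambient space. A *bisubgraph* is a pair $(U',W')$ with $U'\subseteq U$ and $W'\subseteq W$. Its *size* is $|E(U',W')|$, and its *density* is its size divided by $|U'||W'|$.

**Definition 1.** A bisubgraph $(U',W')$ is an *$\epsilon$-biclique* if each vertex of $U'$ has at least $(1-\epsilon)|W'|$ neighbors in $W'$.

**Problem 1.** Given $G$ with $|U|=|W|=N$, find an $\epsilon$-biclique whose size is within a specified factor of the size of a maximum biclique.

A vertex of $W$ of maximum degree, together with its neighbors, achieves the factor $N$.

**Hypothesis 1.** There is a constant $B$ such that no randomized algorithm decides 3SAT on formulas of size $n$ in time $2^{O(n/\log^B n)}$.

As reported by Manurangsi (2026b), OpenAI has refuted the Exponential Time Hypothesis with an algorithm running in time $2^{O(n\log\log n/\sqrt{\log n})}$. Hypothesis 1 is consistent with that algorithm, already for $B=1$. It is stronger than Manurangsi's Almost-ETH, which excludes only time $2^{n^{1-\gamma}}$. It holds if some function on $n$ bits with uniform circuits of size $n\,\mathrm{polylog}\,n$ cannot be inverted in randomized time $2^{o(n)}$. Functions based on ideal lattices are standard candidates for near-exponential hardness with such circuits (Lyubashevsky & Micciancio, 2006).

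*Gowers norms.* For a complex function $g$ on a finite $\mathbb F_2$-vector space, let $\partial_vg(x)=g(x+v)\overline{g(x)}$ and
$$\|g\|_{U^j}^{2^j}=\mathbb E_{x,v_1,\dots,v_j}\,\partial_{v_1}\cdots\partial_{v_j}g(x).$$
We have $|\mathbb Eg|=\|g\|_{U^1}\le\|g\|_{U^j}$. The Gowers–Cauchy–Schwarz inequality (Gowers, 2001) gives, for functions $g_y$ bounded by 1,
$$\Big|\mathbb E\prod_{y\in\{0,1\}^j}g_y\big(x+\textstyle\sum_iy_iv_i\big)\Big|\le\min_y\|g_y\|_{U^j}.\tag{1}$$

A *phase of degree $j$* is a function $\phi$ of modulus 1 whose $(j+1)$-fold derivatives all equal 1. Its $j$-fold derivative does not depend on $x$ and equals $(-1)^{T_\phi(v_1,\dots,v_j)}$ for an $\mathbb F_2$-multilinear form $T_\phi$. Writing $\mathrm{bias}(T)=\mathbb E(-1)^T$, we have
$$\mathrm{bias}(T_\phi+T_\psi)=\|\phi\bar\psi\|_{U^j}^{2^j}\ge|\mathbb E\,\phi\bar\psi|^{2^j}.\tag{2}$$

We use four published results.

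**Fact 1** (Tao & Ziegler, 2012). *For all $j$ and $\xi>0$ there is $\gamma>0$, independent of the dimension, such that if $|g|\le1$ and $\|g\|_{U^{j+1}}\ge\xi$, then $|\mathbb E\,g\bar\phi|\ge\gamma$ for some phase $\phi$ of degree $j$.*

**Fact 2** (Lovett, 2019). *For $j$-linear forms on the same space, $\mathrm{bias}(T+T')\ge\mathrm{bias}(T)\,\mathrm{bias}(T')$.*

**Fact 3** (finite unions theorem; see Graham, Rothschild, & Spencer, 1990). *Fix $j$ and a number of colors. In every coloring of the nonempty subsets of a sufficiently large finite set, there are $j$ disjoint nonempty subsets all of whose nonempty unions have the same color.*

A *label cover* instance is a bipartite graph on $V_1\cup V_2$ with alphabets $\Sigma_1,\Sigma_2$ and a map $\pi_e:\Sigma_1\to\Sigma_2$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges satisfied by one labeling.

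**Fact 4** (Bafna, Minzer, & Vyas, 2024, Theorem 1.2). *For every $\eta>0$ there is a polynomial-time reduction from 3SAT formulas of size $n$ to label cover instances of size $n(\log n)^{O_\eta(1)}$ with alphabets of size $O_\eta(1)$. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $\eta$.*

## 3. A good probe

Let $\mathbb F$ be a field of characteristic 2 and order $q$, with trace $\mathrm{Tr}:\mathbb F\to\mathbb F_2$. We consider homogeneous polynomials $F:\mathbb F^\ell\to\mathbb F$ of degree $d\ge1$.

**Definition 2.** A *position* is a pair $(z,\lambda)\in\mathbb F^\ell\times\mathbb F$, where $(z,\lambda)$ is identified with $(az,a^{-d}\lambda)$ for all $a\in\mathbb F^*$. A *literal* assigns a bit to a position. It is *true* for $F$ if that bit is $\mathrm{Tr}(\lambda F(z))$. One set of literals *contradicts* another if a literal of the first and a literal of the second assign different bits to the same position.

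Truth is well defined because $F$ is homogeneous. For a set $P$ of positions, let $P_z=\{\lambda:(z,\lambda)\in P\}$. Then $P_{az}=a^{-d}P_z$.

The following procedure has parameters $h,e,m$. Let $D_j=\sum_{i\le j}\binom hi$ and $f=mD_{e+d}$.

> **Random Probe**
> 1. Choose $z_0,\dots,z_h\in\mathbb F^\ell$ uniformly. For $y\in\{0,1\}^h$ let $z(y)=z_0+\sum_iy_iz_i$.
> 2. Choose uniformly $m$ multilinear polynomials $\lambda_j(y)$ over $\mathbb F$ of degree at most $e$.
> 3. Choose uniformly $m$ multilinear polynomials $R_j(y)$ over $\mathbb F_2$ of degree at most $e+d$.
> 4. For each $y$ and each $J\subseteq[m]$, output the literal that assigns $\sum_{j\in J}R_j(y)$ to $\big(z(y),\sum_{j\in J}\lambda_j(y)\big)$.

The function $y\mapsto\mathrm{Tr}(\lambda_j(y)F(z(y)))$ has degree at most $e+d$. Hence, for every $F$, all literals of a probe are true with probability at least $2^{-f}$. The next lemma says that a set containing even a far smaller fraction of the probes must reach almost every $z$.

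**Lemma 1.** *For all integers $\Delta,d\ge1$ and all $0<\alpha<1$ there are $h,e,m,q^*$ such that the following holds for every $q\ge q^*$ and every $\ell$. Suppose that all positions of a random probe lie in $P$ with probability at least $2^{-\Delta f}$. Then for all but an $\alpha$-fraction of $z\in\mathbb F^\ell$ there is an $\mathbb F_2$-subspace $H_z\subseteq\mathbb F$ of codimension at most $8\Delta+2$ with $\mu(H_z\setminus P_z)\le\alpha$.*

It is essential that the codimension does not depend on $d$ or $\alpha$. The proof uses two lemmas, one for Step 2 of the probe and one for Step 1.

**Lemma 2.** *For all $0<\alpha,\beta<1$ there is $m$ with the following property. Let $X_0$ be a subset of a finite $\mathbb F_2$-vector space that contains the span of $m$ independent uniform vectors with probability at least $\beta^m$. Then some subspace $H$ has $\mu(H)\ge\beta/4$ and $\mu(H\setminus X_0)\le\alpha$.*

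**Proof:** Let $\tau=\alpha\beta^2/48$, and define
$$S(X)=\{v\in X:\mu(X\setminus(X+v))\le\tau\}.$$
Given $v_1,\dots,v_m$, put $X_j=X_{j-1}\cap(X_{j-1}+v_j)$. Thus $X_j$ consists of those $x$ for which $x+\mathrm{span}(v_1,\dots,v_j)\subseteq X_0$.

If the whole span lies in $X_0$, then $v_j\in X_{j-1}$ for every $j$. Each such step with $v_j\notin S(X_{j-1})$ lowers the density by more than $\tau$. So $v_j\in S(X_{j-1})$ for at least $m-1/\tau$ indices. If every $X\subseteq X_0$ had $\mu(S(X))<\beta/4$, this event would have probability at most $2^m(\beta/4)^{m-1/\tau}$. That is less than $\beta^m$ for large $m$.

Hence some $X\subseteq X_0$ has $\mu(S)\ge\beta/4$, where $S=S(X)$. Let $H$ be the span of $S$. Every $v\in H$ is a sum of at most $12/\beta$ elements of $S$. Indeed, if $x_0,x_1,\dots$ are the partial sums of a shortest representation, then the sets $x_{3i}+S$ are pairwise disjoint.

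By the triangle inequality, $\mu(X\setminus(X+v))\le12\tau/\beta$ for all $v\in H$. Averaging over $v\in H$ and counting only points of $X\cap H$ gives
$$\mu(X\cap H)\cdot\frac{\mu(H\setminus X)}{\mu(H)}\le\frac{12\tau}\beta.$$
Since $S\subseteq X\cap H$, it follows that $\mu(H\setminus X)\le48\tau/\beta^2=\alpha$. □

**Lemma 3.** *For all $h$ and $\xi>0$ there is $q^*$ such that the following holds for every $q\ge q^*$ and every $\ell$. Let $Z\subseteq\mathbb F^\ell$ satisfy $aZ=Z$ for all $a\in\mathbb F^*$. Then the random set $Y=\{y:z(y)\in Z\}$ is within total variation distance $\xi$ of the set that includes each $y\in\{0,1\}^h$ independently with probability $\mu(Z)$.*

**Proof:** Let $g=1_Z-\mu(Z)$. The probability of a given value of $Y$ is the expectation of a product of $2^h$ factors, each equal to $\mu(Z)+g(z(y))$ or $1-\mu(Z)-g(z(y))$. Expand this product and apply Eq. (1). It then suffices to prove that $\|g\|_{U^h}\to0$ as $q\to\infty$, uniformly in $\ell$ and $Z$.

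We have $\|g\|_{U^1}=0$. By induction, it is enough to show the following for $j\ge1$: if $\|g\|_{U^{j+1}}\ge\xi'$ and $q$ is large in terms of $j$ and $\xi'$, then $\|g\|_{U^j}$ is at least a positive constant depending only on $j$ and $\xi'$.

Take $\phi$ and $\gamma$ from Fact 1, and write $T=T_\phi$. For $a\in\mathbb F^*$, the phase $\phi_a(x)=\phi(ax)$ has the form
$$T_a(v_1,\dots,v_j)=T(av_1,\dots,av_j).$$
Since $g(ax)=g(x)$, all the numbers $\mathbb E\,g\bar\phi_a$ are equal.

Choose a maximal family of the $\phi_a$ whose pairwise inner products have modulus less than $\gamma^2/2$. If it has $K$ members, then Cauchy–Schwarz applied to their sum gives $K^2\gamma^2\le K+K^2\gamma^2/2$. Thus $K\le2/\gamma^2$. Color each $a\in\mathbb F^*$ by a member $\phi_{a^*}$ of the family for which $|\mathbb E\,\phi_a\bar\phi_{a^*}|\ge\gamma^2/2$.

Identify $\mathbb F$ with the subsets of an $\mathbb F_2$-basis. For large $q$, Fact 3 gives $a_1,\dots,a_{j+1}$ such that the sums $a_I=\sum_{i\in I}a_i$, for $I\neq\emptyset$, are nonzero and all have one color $\phi_{a^*}$.

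We claim that $\sum_{I\ne\emptyset}T_{a_I}=0$. After expanding by multilinearity, the term $T(a_{i_1}v_1,\dots,a_{i_j}v_j)$ occurs once for each $I$ with $\{i_1,\dots,i_j\}\subseteq I\subseteq[j+1]$. The number of such $I$ is even, which proves the claim. The number of nonempty $I$ is odd, so
$$T_{a^*}=\sum_{I\ne\emptyset}(T_{a_I}+T_{a^*}).$$
By Eq. (2) and Fact 2,
$$\mathrm{bias}(T)=\mathrm{bias}(T_{a^*})\ge(\gamma^2/2)^{2^{2j+1}}.$$

Finally, apply Eq. (1) with $g$ at $y=0$, with $\bar\phi$ at each $y$ of odd weight, and with $\phi$ at every other $y$. The product equals $g(x)\overline{\phi(x)}(-1)^{T(v_1,\dots,v_j)}$. Therefore $\|g\|_{U^j}\ge\gamma\cdot\mathrm{bias}(T)$, as required. □

**Proof of Lemma 1:** Let $\beta=2^{-8\Delta}$ and take $m$ from Lemma 2. Choose $0<\theta<1/2$ with $((1-\theta)/\theta)^d<2$, and let $e=\lfloor\theta h\rfloor$. Standard binomial estimates give, as $h\to\infty$,
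$$D_{e+d}/D_e\to((1-\theta)/\theta)^d\qquad\text{and}\qquad hD_e=o(2^h).$$
We may therefore fix $h$ such that
$$D_{e+d}\le2D_e\qquad\text{and}\qquad 2^{hD_e}(1-\alpha)^{2^{h-1}}\le\xi:=2^{-\Delta f}/4.$$
Take $q^*$ from Lemma 3 for these $h$ and $\xi$.

Let $Z$ be the set of $z$ for which $P_z$ contains the span of $m$ random elements with probability less than $\beta^m$. Since $P_{az}=a^{-d}P_z$, we have $aZ=Z$. Lemma 2 supplies $H_z$ for every $z\notin Z$. So assume, for a contradiction, that $\mu(Z)>\alpha$.

Define the *rank* of a set $Y\subseteq\{0,1\}^h$ to be the rank of its evaluation functionals on $\mathbb F_2$-polynomials of degree at most $e$. The rank is at least $D_e\,\mu(Y)$. To see this, take $D_e$ points whose functionals are independent. Every translate of these points is also independent, and some translate has at least $D_e\,\mu(Y)$ points in $Y$.

Call the set of all points whose functionals lie in the span of those of $Y$ the *closure* of $Y$. A set of rank less than $D_e/2$ lies in the closure of fewer than $D_e/2$ points. There are at most $2^{hD_e}$ such closures, and each omits at least $2^{h-1}$ points. By Lemma 3, the set $Y=\{y:z(y)\in Z\}$ has rank less than $D_e/2$ with probability at most $2\xi$.

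Now fix $z(\cdot)$ for which $Y$ has rank at least $D_e/2$. At independent points of $Y$, the values $\lambda_j(y)$ are independent and uniform. So all positions of the probe lie in $P$ with probability at most
$$\beta^{mD_e/2}\le\beta^{f/4}=2^{-2\Delta f}\le\xi,$$
where we used $f\ge2$. The total probability is at most $3\xi<2^{-\Delta f}$, a contradiction. □

## 4. Opening a record

We next store many records in one polynomial, in such a way that a claim about any record can be compared with the probes.

Let $p_1,p_2$ be distinct odd primes. Let $\mathbb K\subseteq\mathbb F$ be a subfield that contains the full groups $\Omega_1$ and $\Omega_2$ of $p_1$-th and $p_2$-th roots of unity. The index $b=(b_1,b_2)$ ranges over $[p_1-1]\times[p_2-1]$, a set of size $s=(p_1-1)(p_2-1)$. A *record* is an element $x=(x_b)_b$ of $\Sigma=\mathbb K^s$.

Let $M_i>1$ be a power of $p_i$, and put $M=\max(M_1,M_2)$. A *block* has one record $x_I$ for each subset $I\subseteq[k_0]$ of size $M_1M_2-1$. Let $k$ be the number of records. Introduce a variable $z_{b,S}$ for each $b$ and each $S\subseteq[k_0]$ with $|S|<M$, including $S=\emptyset$. Encode the block by
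$$F(z)=\sum_{I,b}x_{I,b}\,z_b^I,\qquad\text{where}\quad z_b^I=\prod_{S\subseteq I,\ |S|<M}z_{b,S}.$$
This polynomial is homogeneous, and its degree $d$ depends only on $M_1$ and $M_2$. As $k_0$ grows, we have $k=\Theta(k_0^{M_1M_2-1})$, and the number of variables is
$$\ell=O(k_0^{M-1})=O\big(k^{1/\min(M_1,M_2)}\big).\tag{3}$$

For $\zeta\in\Omega_1\times\Omega_2$, define a bijection $\sigma_{I,\zeta}$ of $\mathbb F^\ell$ as follows. If $S\cap I=\emptyset$, it multiplies $z_{b,S}$ by
$$\prod_{i:\,|S|<M_i}\zeta_i^{(-1)^{|S|}b_i}.$$
It fixes all other coordinates.

**Lemma 4.** *For every $I$ and $z$ there are functions $g_i:\Omega_i\to\mathbb F$ such that, for all $\zeta$,*
$$F(\sigma_{I,\zeta}z)=\sum_b\zeta_1^{b_1}\zeta_2^{b_2}\,x_{I,b}\,z_b^I+g_1(\zeta_1)+g_2(\zeta_2).$$

**Proof:** Consider a monomial $z_b^J$, and let $u=|J\setminus I|$. The map $\sigma_{I,\zeta}$ multiplies it by $\zeta_1^{b_1\chi_1}\zeta_2^{b_2\chi_2}$, where
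$$\chi_i=\sum_{j<M_i}(-1)^j\binom uj.$$
This is the coefficient of $X^{M_i-1}$ in the power series $(1-X)^{u-1}$. Modulo $p_i$ and $X^{M_i}$ we have $(1-X)^{M_i}=1$, so the exponent $u-1$ may be reduced modulo $M_i$. Hence, modulo $p_i$, the number $\chi_i$ is 1 if $M_i$ divides $u$ and 0 otherwise.

Since $0\le u<M_1M_2$, both $M_1$ and $M_2$ divide $u$ only when $J=I$. Every other term depends on at most one of $\zeta_1,\zeta_2$. □

Let $\mathrm{tr}:\mathbb F\to\mathbb K$ be the relative trace, and let $\mathrm{Tr}_{\mathbb K}:\mathbb K\to\mathbb F_2$ be the trace of $\mathbb K$.

**Definition 3.** A *key* for $I$ is a pair $(z,\lambda)\in\mathbb F^\ell\times\mathbb F$ with $\mathrm{tr}(\lambda z_b^I)=1$ for all $b$. A *mask* is a pair of functions $g_i:\Omega_i\to\mathbb K$. Given a key, a mask and $x\in\Sigma$, put
$$v_\zeta=\sum_b\zeta_1^{b_1}\zeta_2^{b_2}x_b+g_1(\zeta_1)+g_2(\zeta_2).$$
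The corresponding *opening of $I$ to $x$* is the set of literals that assign $\mathrm{Tr}_{\mathbb K}(\kappa v_\zeta)$ to $(\sigma_{I,\zeta}z,\kappa\lambda)$, for all $\zeta$ and all $\kappa\in\mathbb K^*$.

There are $|\mathbb K|^{p_1+p_2}$ masks. Applying the $\mathbb K$-linear map $\mathrm{tr}(\lambda\,\cdot)$ to Lemma 4 shows that, for every key, some mask makes all literals of the opening of $I$ to $x_I$ true.

**Lemma 5.** *Let $q\ge2sd$. Let $\Lambda$ be a set of literals whose set of positions $P$ satisfies the conclusion of Lemma 1 with codimension at most $c$. Fix $I$. For all but a $2p_1p_2|\mathbb K||\Sigma|\alpha$-fraction of the keys, at most $2^{cp_1p_2}$ values $x$ have an opening with that key that does not contradict $\Lambda$.*

**Proof:** We first count the keys. With probability at least $1-sd/q\ge1/2$, a uniform pair $(z,\lambda)$ has $\lambda\ne0$ and $z_{b,S}\neq0$ for all variables with $\emptyset\ne S\subseteq I$. Given these values, the variables $z_{b,\emptyset}$ make $(\mathrm{tr}(\lambda z_b^I))_b$ uniform in $\Sigma$. So the keys have density at least $1/(2|\Sigma|)$.

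Call a pair $(z,\lambda)$ *good* if, for every $\zeta$, the point $z'=\sigma_{I,\zeta}z$ has a subspace $H_{z'}$, and no $\kappa\lambda$ with $\kappa\in\mathbb K^*$ lies in $H_{z'}\setminus P_{z'}$. For a uniform pair, each $(z',\kappa\lambda)$ is uniform. Thus a uniform pair fails to be good with probability at most $p_1p_2|\mathbb K|\alpha$. Dividing by the density of the keys gives the stated fraction.

Fix a good key and a value of $\zeta$. The set $\{\kappa\in\mathbb K:\kappa\lambda\in H_{z'}\}$ is a subspace of codimension at most $c$. For each of its nonzero elements, $\Lambda$ has a literal at $(z',\kappa\lambda)$, so at most one value of $\mathrm{Tr}_{\mathbb K}(\kappa v_\zeta)$ avoids a contradiction. This leaves at most $2^c$ values of $v_\zeta$.

Finally, the $v_\zeta$ determine $x$. Indeed, $x_b=\sum_\zeta\zeta_1^{-b_1}\zeta_2^{-b_2}v_\zeta$, because $p_1p_2$ is odd and $b_i\not\equiv0\pmod{p_i}$. □

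## 5. The gap theorem

### 5.1. The verifier and the parameters

A *randomized proof* assigns a distribution on $\Sigma$ to each location, and answers each query by an independent sample. The following consequence of Fact 4 is proved in the appendix.

**Lemma 6.** *Fix $r\ge2$ and a nonzero finite $\mathbb F_2$-vector space $\Sigma$, and let $Q=r^2+2r$. There are a constant $A$ and a polynomial-time verifier for 3SAT formulas of sufficiently large size $n$, whose proofs consist of $n_1=\lceil n\log^An\rceil$ symbols of $\Sigma$. A random test of the verifier specifies $Q$ locations and $|\Sigma|^{2r}$ accepting tuples of answers. Moreover:*

1. *The expected number of queries to any location is at most $2Q/n_1$.*
2. *If the formula is satisfiable, some proof is accepted with probability at least $3/4$.*
3. *Otherwise, every randomized proof is accepted with probability at most $2|\Sigma|^{-r^2}$.*

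Given $0<\delta<1$ and $B\ge1$, choose constants in the following order.

1. Let $C>2/\delta$ be an even integer. Put $r=6C+1$, $Q=r^2+2r$, $\Delta=256QC$ and $c=8\Delta+2$.
2. Choose $p_1,p_2$ with $Q(p_1+p_2)\le s$.
3. Choose $\mathbb K$, containing $\Omega_1$ and $\Omega_2$, so that $|\Sigma|\ge2^{cp_1p_2Q}$. Put $f'=3r\log|\Sigma|$.
4. Take $A$ from Lemma 6. Choose $M_1,M_2\ge2(A+B)/\delta$. This fixes $d$.
5. Choose $\alpha>0$ with $2Qp_1p_2|\mathbb K||\Sigma|\alpha\le|\Sigma|^{1-r^2}$.
6. Take $h,e,m,q^*$, and hence $f$, from Lemma 1. Let $\mathbb F$ be an extension of $\mathbb K$ of order $q\ge\max(q^*,2sd)$.

None of these constants depends on $n$. Now let $k_0$ be the least integer for which $k\ge\log^{A+B}n$. Divide the proof into $L=\lceil n_1/k\rceil$ blocks of $k$ records, padding the last block. Each block has its own positions and literals. By Eq. (3),
$$L=\Theta(n/\log^Bn)\qquad\text{and}\qquad\ell=O(\log^{\delta/2}n).\tag{4}$$

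### 5.2. The graph

A *probe list* consists of an independent random probe for each block.

A random *claim* is generated as follows. Choose a test of the verifier and a uniform accepting tuple. Open each of the $Q$ queried records to its entry in that tuple, using independent uniform keys and masks. A *claim list* consists of $L$ independent claims. It is *balanced* if, for every set of at most $L/(256Q)$ blocks, at most $L/2$ of its tests query that set.

> **Reduction to Biclique**
> 1. Let $N=2^{Cff'L/2}$.
> 2. Generate $N$ independent vertices of $U$, each consisting of $f$ independent claim lists.
> 3. Generate $N$ independent vertices of $W$, each consisting of $f'$ independent probe lists.
> 4. Join $u\in U$ to $w\in W$ if all claim lists of $u$ are balanced and the literals of $u$ do not contradict those of $w$.

Balance can be checked by trying all $2^L\le N$ sets of blocks. The running time is therefore polynomial in $N$.

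**Theorem 1.** *For all $0<\delta<1$ and $B\ge1$, the reduction maps a 3SAT formula of size $n$, in time $N^{O(1)}$, to a bipartite graph with $N=2^{\Theta(n/\log^Bn)}$ vertices per side. With probability $1-o(1)$:*

1. *If the formula is satisfiable, the graph has a biclique with at least $N^{1-\delta}$ vertices per side.*
2. *If the formula is unsatisfiable, the graph has no $K_{t,t}$, where $t=\lfloor2^{(\log\log N)^\delta}\rfloor$.*

We first analyze a single list of each kind.

**Lemma 7.** *Suppose that the formula is satisfiable, and encode the blocks of the proof from Lemma 6(2). A probe list has only true literals with probability at least $2^{-fL}$. A claim list is balanced and has only true literals with probability at least $2^{-f'L}$.*

**Proof:** The first assertion follows from the bound $2^{-f}$ for one probe.

By Lemma 6(1), a test queries a given block with probability at most $2Qk/n_1\le4Q/L$. It therefore queries a given set of at most $L/(256Q)$ blocks with probability at most $1/64$. A union bound over sets of blocks and sets of tests shows that a claim list is unbalanced with probability at most $2^L\cdot2^L\cdot64^{-L/2}=2^{-L}$.

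Thus, with probability at least $(3/4)^L-2^{-L}\ge4^{-L}$, the list is balanced and all its tests accept the proof. This event depends only on the tests. Given such tests, each claim independently chooses the correct tuple and correct masks with probability at least
$$|\Sigma|^{-2r}|\mathbb K|^{-Q(p_1+p_2)}\ge|\Sigma|^{-2r-1}.$$
The lemma follows because $4^{-L}|\Sigma|^{-(2r+1)L}\ge|\Sigma|^{-3rL}=2^{-f'L}$. □

**Lemma 8.** *Suppose that the formula is unsatisfiable. For every set $\Lambda$ of literals, at least one of the following holds.*

1. *The literals of a probe list all belong to $\Lambda$ with probability at most $2^{-CfL}$.*
2. *A claim list is balanced and does not contradict $\Lambda$ with probability at most $2^{-Cf'L}$.*

**Proof:** Assume that the first statement fails. Call a block *bad* if the literals of its probe all belong to $\Lambda$ with probability less than $2^{-\Delta f}$. The probes are independent, so at most $CL/\Delta=L/(256Q)$ blocks are bad. Lemmas 1 and 5 apply to every other block.

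For a record and a key, call $x\in\Sigma$ *allowed* if some opening to $x$ with that key does not contradict $\Lambda$. Define a randomized proof as follows. On a query, choose a uniform key and return a uniform allowed value, or return 0 if there is none.

Choose a test and keys for its $Q$ queries. Let $\mathcal E$ be the event that each key has at most $2^{cp_1p_2}$ allowed values and some accepting tuple consists of allowed values. Given $\mathcal E$, the randomized proof is accepted with probability at least $2^{-cp_1p_2Q}\ge1/|\Sigma|$. By Lemma 6(3), $\Pr[\mathcal E]\le2|\Sigma|^{1-r^2}$.

Call a claim *successful* if it queries no bad block and does not contradict $\Lambda$. For a successful claim, either $\mathcal E$ occurs or one of its keys is exceptional in the sense of Lemma 5. By the choice of $\alpha$, a claim is successful with probability at most $3|\Sigma|^{1-r^2}$.

A balanced list that does not contradict $\Lambda$ has at least $L/2$ successful claims. Since the claims are independent, this has probability at most
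$$2^L\big(3|\Sigma|^{1-r^2}\big)^{L/2}\le|\Sigma|^{-(r^2-2)L/2}\le|\Sigma|^{-3CrL}=2^{-Cf'L}.$$
Here we used $|\Sigma|\ge12$ and $r=6C+1$. □

**Proof of Theorem 1:** The bound on $N$ follows from Eq. (4).

Suppose that the formula is satisfiable. Consider the vertices that have only true literals and no unbalanced list. They form a biclique. By Lemma 7, each vertex belongs to it independently with probability at least $2^{-ff'L}=N^{-2/C}$. Since $2/C<\delta$, a Chernoff bound proves the first assertion.

Suppose that the formula is unsatisfiable. For a set $\Lambda$ of literals, let $W_\Lambda$ be the set of vertices of $W$ whose literals all belong to $\Lambda$. Let $U_\Lambda$ be the set of vertices of $U$ whose lists are all balanced and do not contradict $\Lambda$. Every biclique with nonempty sides lies in some $(U_\Lambda,W_\Lambda)$: take $\Lambda$ to be the union of the literals on its $W$ side.

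Fix $\Lambda$. By Lemma 8, on one of the two sides each vertex belongs to the corresponding set with probability at most $2^{-Cff'L}=N^{-2}$. So both sets have at least $t_0$ vertices with probability at most $N^{t_0}N^{-2t_0}=N^{-t_0}$.

There are at most $2Lq^{\ell+1}$ literals, and hence at most $N^{2q^{\ell+1}}$ sets $\Lambda$. Take $t_0=2q^{\ell+1}+1$. With probability at least $1-1/N$, the graph has no $K_{t_0,t_0}$. By Eq. (4), $\log t_0=O(\log^{\delta/2}n)$, while $\log\log N=(1-o(1))\log n$. Therefore $t_0\le t$ for large $n$. □

## 6. Hardness of finding approximate bicliques

Because $t$ is much smaller than $\log N$, Theorem 1 excludes large dense bisubgraphs as well as complete ones.

**Theorem 2.** *Assume Hypothesis 1, and fix $0<\delta<1/3$. No randomized algorithm running in time $N^{(\log\log N)^{O(1)}}$ performs the following task with probability at least $2/3$: given a graph that has a biclique with at least $N^{1-\delta}$ vertices per side, find a bisubgraph of size at least $N^{1+\delta}$ and density at least $2^{-(\log N)^{1-\delta}}$.*

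We use the counting argument of Kővári, Sós, and Turán (1954).

**Lemma 9.** *In a graph with no $K_{t,t}$, every bisubgraph of density at least $\theta>0$ has a side with at most $t(2/\theta)^t$ vertices.*

**Proof:** Let the sides have $a$ and $b$ vertices. We may assume that $b\ge2t/\theta$. Count the stars with $t$ leaves whose centers lie in the first side. By convexity, $a\binom{\theta b}t\le(t-1)\binom bt$. Also, $\binom{\theta b}t/\binom bt\ge((\theta b-t)/b)^t\ge(\theta/2)^t$. Hence $a\le t(2/\theta)^t$. □

**Proof of Theorem 2:** In Theorem 1 we have $t=(\log N)^{o(1)}$. For $\theta=2^{-(\log N)^{1-\delta}}$, this gives $t(2/\theta)^t=N^{o(1)}$. By Lemma 9, every bisubgraph of density at least $\theta$ in a $K_{t,t}$-free graph has size at most $N^{1+o(1)}$.

We can thus decide satisfiability by running the reduction, running the algorithm, and checking its output. Repetition reduces the error. If the algorithm takes time $N^{(\log\log N)^{B'}}$, the total time is $2^{O(n/\log^{B-B'}n)}$. Since $B$ is arbitrary, this contradicts Hypothesis 1. □

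**Corollary 10.** *Assume Hypothesis 1, and fix any $0\le\epsilon<1$.*

1. *For every $\gamma>0$, Problem 1 has no randomized polynomial-time $N^{1-\gamma}$-approximation.*
2. *For every constant $K\ge1$, no randomized algorithm polynomial in $N$, $1/\rho_U$ and $1/\rho_W$ finds an $\epsilon$-biclique of size at least $(\rho_U\rho_W)^KN^2$ whenever the graph has a biclique with sides at least $\rho_UN$ and $\rho_WN$.*

**Proof:** An $\epsilon$-biclique has density at least $1-\epsilon$. On the inputs of Theorem 2, with $\rho_U=\rho_W=N^{-\delta}$, the two algorithms would return sizes at least $N^{1+\gamma-2\delta}$ and $N^{2-2K\delta}$. Both exceed $N^{1+\delta}$ for small $\delta$. □

The corollary also covers algorithms that output only the cluster description $W'$, since the points that fit a description can be listed in polynomial time.

**Theorem 3.** *Assume Hypothesis 1, and fix $0<\delta<1/3$. No randomized polynomial-time algorithm distinguishes graphs that have a biclique with at least $N^{1-\delta}$ vertices per side from graphs in which every bisubgraph with both sides at least $N^\delta$ has density within $\delta$ of $1/2$.*

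**Proof:** Take the graph of Theorem 1 and add each missing edge independently with probability $1/2$. Bicliques are preserved.

Suppose that the original graph has no $K_{t,t}$, and let $a=\lceil N^\delta\rceil$. For large $N$, Lemma 9 shows that each of its $a\times a$ bisubgraphs has density less than $\delta$. The expected new density is then within $\delta/2$ of $1/2$. By Hoeffding's inequality, some such bisubgraph deviates from its expected density by more than $\delta/2$ with probability at most $2N^{2a}\exp(-\delta^2a^2/2)=o(1)$. Larger bisubgraphs follow by averaging. A distinguishing algorithm would therefore contradict Hypothesis 1, as before. □

## 7. Conclusions and future work

Under Hypothesis 1, the approximability of conjunctive clustering changes sharply with the time allowed. Quasi-polynomial time finds a relaxed cluster of nearly optimal size. Polynomial time cannot improve on the guarantee of a single attribute by any fixed power of $N$.

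Two questions remain. We have not derived the result from Almost-ETH. Also, our time bound is superpolynomial but far below the known upper bound $N^{O(\log N)}$. Both limitations come from the block length, which is polylogarithmic because our encoding has superpolynomial length. An encoding of polynomial length with the properties in Lemmas 1, 4 and 5 would allow blocks of length $n^{\Omega(1)}$.

## Appendix

**Proof of Lemma 6:** Let $\tau=1/(4r^2)$, and apply Fact 4 with $\eta=\tau|\Sigma|^{-2r^2}$.

The proof has a location $(v,g)$ for each $v\in V_2$ and $g:\Sigma_2\to\Sigma$. For each $u\in V_1$, it has a location for one representative of each class of functions $g':\Sigma_1\to\Sigma$ modulo constants. To query $(u,g'+x)$, where $g'$ is a representative and $x$ is a constant, the verifier reads the location of $g'$ and adds $x$.

The verifier chooses $v$ as the $V_2$-endpoint of a uniform edge, and then chooses $r$ independent uniform edges $e_j=(u_j,v)$ at $v$. It chooses uniform functions $g_1,\dots,g_r:\Sigma_2\to\Sigma$ and $g'_1,\dots,g'_r:\Sigma_1\to\Sigma$. For each $i,j$, it chooses a function $\nu_{ij}:\Sigma_1\to\Sigma$ whose entries are independently uniform with probability $\tau$ and zero otherwise. It queries
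$$(v,g_i),\qquad(u_j,g'_j),\qquad(u_j,\ g'_j+g_i\circ\pi_{e_j}+\nu_{ij}).$$
If the answers are $x_i$, $y_j$ and $z_{ij}$, it accepts when $z_{ij}=x_i+y_j$ for all $i,j$. There are $Q$ queries and $|\Sigma|^{2r}$ accepting tuples.

*Completeness.* Evaluate every function at the label given by a satisfying labeling. The verifier rejects with probability at most $r^2\tau=1/4$.

*Soundness.* The acceptance probability is the average, over all tuples $(\chi_{ij})$ of characters of $\Sigma$, of
$$\Theta=\mathbb E\prod_{i,j}\chi_{ij}(x_i+y_j+z_{ij}).$$
It suffices to show that $\Theta^2\le\eta/\tau=|\Sigma|^{-2r^2}$ for every nontrivial tuple. By symmetry, assume that $\chi=\chi_{11}$ is nontrivial.

Let $\Phi_u(g')$ be the expected value of $\chi$ on the answer to $(u,g')$. Write characters additively. A character of $\Sigma^{\Sigma_1}$ is a map $\beta$ from $\Sigma_1$ to the characters of $\Sigma$. Let $|\beta|$ be the size of its support, and let $\pi_e\beta$ be obtained by summing $\beta$ over each fiber of $\pi_e$. Since $\Phi_u(g'+x)=\chi(x)\Phi_u(g')$, the coefficient $\hat\Phi_u(\beta)$ vanishes unless the entries of $\beta$ sum to $\chi$. In that case $\pi_e\beta\ne0$.

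Fix $v$, $e_1$ and $\omega=((g_i)_{i\ge2},(e_j,g'_j)_{j\ge2})$. Average over the independent answers and over all noise functions other than $\nu_{11}$. The product becomes
$$\Psi_{v,\omega}(g_1)\,\Psi'_{e_1,\omega}(g'_1)\,\Phi_{u_1}(g'_1+g_1\circ\pi_{e_1}+\nu_{11}).$$
Here $\Psi'$ collects the factors from $y_1$ and from $z_{i1}$ for $i\ge2$, and $\Psi$ collects the remaining factors other than that of $z_{11}$. Both are bounded by 1, and $\Psi$ does not depend on $e_1$. Fourier expansion gives
$$\Theta=\mathbb E\sum_\beta\hat\Psi_{v,\omega}(\pi_{e_1}\beta)\,\hat\Psi'_{e_1,\omega}(\beta)\,\hat\Phi_{u_1}(\beta)\,(1-\tau)^{|\beta|}.$$
By Cauchy–Schwarz, Parseval's identity and the inequality $(1-\tau)^{2j}\le1/(\tau j)$,
$$\tau\Theta^2\le\mathbb E\sum_{\beta\ne0}\hat\Psi_{v,\omega}(\pi_{e_1}\beta)^2\,\hat\Phi_{u_1}(\beta)^2/|\beta|.\tag{5}$$

Label each $u$ by choosing $\beta$ with probability $\hat\Phi_u(\beta)^2$ and taking a uniform element of its support. Label each $v$ by choosing $\omega$, then choosing $\beta'$ with probability $\hat\Psi_{v,\omega}(\beta')^2$, and taking any element of its support. Use an arbitrary label if no element is selected.

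If $\beta'=\pi_e\beta\ne0$, then the label of $v$ has a preimage in the support of $\beta$, so $e$ is satisfied with probability at least $1/|\beta|$. Given $v$, the choices of $\omega$ and $e_1$ are independent. The right side of Eq. (5) is therefore at most the expected fraction of satisfied edges, which is at most $\eta$.

*Equalizing the queries.* Choose $A$ so that the number of locations so far is at most $n_1/2$. If a location receives $p$ queries in expectation, replace it by $\lceil pn_1/(2Q)\rceil$ copies, and send each query to an independent uniform copy. These expectations can be computed in polynomial time, and they sum to $Q$. So there are at most $n_1$ copies, each with at most $2Q/n_1$ expected queries. Pad the proof to length $n_1$. A randomized proof for the copies induces one for the original locations, so soundness is preserved. □

## References

Ambühl, C., Mastrolilli, M., & Svensson, O. (2011). Inapproximability results for maximum edge biclique, minimum linear arrangement, and sparsest cut. *SIAM Journal on Computing, 40*.

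Bafna, M., Minzer, D., & Vyas, N. (2024). Quasi-linear size PCPs with small soundness from HDX. With an appendix by Z. Yun. arXiv:2407.12762.

Barrington, D., Beigel, R., & Rudich, S. (1994). Representing Boolean functions as polynomials modulo composite numbers. *Computational Complexity, 4*.

Berman, P., & Schnitger, G. (1992). On the complexity of approximating the independent set problem. *Information and Computation, 96*.

Bhangale, A., Gandhi, R., Hajiaghayi, M., Khandekar, R., & Kortsarz, G. (2017). Bi-covering: Covering edges with two small subsets of vertices. *SIAM Journal on Discrete Mathematics, 31*.

Braverman, M., Ko, Y. K., Rubinstein, A., & Weinstein, O. (2017). ETH hardness for densest-$k$-subgraph with perfect completeness. In *Proceedings of SODA*.

Efremenko, K. (2012). 3-query locally decodable codes of subexponential length. *SIAM Journal on Computing, 41*.

Engebretsen, L. (2004). The nonapproximability of non-Boolean predicates. *SIAM Journal on Discrete Mathematics, 18*.

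Feige, U. (2002). Relations between average case complexity and approximation complexity. In *Proceedings of STOC*.

Feige, U., Goldwasser, S., Lovász, L., Safra, S., & Szegedy, M. (1996). Interactive proofs and the hardness of approximating cliques. *Journal of the ACM, 43*.

Fosli, I., Ishai, Y., Kolobov, V., & Wootters, M. (2022). On the download rate of homomorphic secret sharing. In *Proceedings of ITCS*. arXiv:2111.10126.

Gowers, W. T. (2001). A new proof of Szemerédi's theorem. *Geometric and Functional Analysis, 11*.

Graham, R., Rothschild, B., & Spencer, J. (1990). *Ramsey theory*, 2nd edn. Wiley.

Grolmusz, V. (2000). Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. *Combinatorica, 20*.

Håstad, J., & Wigderson, A. (2003). Simple analysis of graph tests for linearity and PCP. *Random Structures and Algorithms, 22*.

Jia, Z., Sun, H., & Jafar, S. (2019). Cross subspace alignment and the asymptotic capacity of $X$-secure $T$-private information retrieval. *IEEE Transactions on Information Theory, 65*.

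Khot, S. (2006). Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique. *SIAM Journal on Computing, 36*.

Kővári, T., Sós, V., & Turán, P. (1954). On a problem of K. Zarankiewicz. *Colloquium Mathematicum, 3*.

Lovett, S. (2019). The analytic rank of tensors and its applications. *Discrete Analysis*.

Lyubashevsky, V., & Micciancio, D. (2006). Generalized compact knapsacks are collision resistant. In *Proceedings of ICALP*.

Manurangsi, P. (2018). Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the small set expansion hypothesis. *Algorithms, 11*.

Manurangsi, P. (2026a). Improved approximation algorithm for maximum balanced biclique. arXiv:2604.27141.

Manurangsi, P. (2026b). Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph. arXiv:1611.05991, revision of October 2026. Earlier version in *Proceedings of STOC*, 2017.

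Manurangsi, P., Rubinstein, A., & Schramm, T. (2021). The strongish planted clique hypothesis and its consequences. In *Proceedings of ITCS*.

Mishra, N., Ron, D., & Swaminathan, R. (2004). A new conceptual clustering framework. *Machine Learning, 56*, 115–151.

Peeters, R. (2003). The maximum edge biclique problem is NP-complete. *Discrete Applied Mathematics, 131*.

Samorodnitsky, A., & Trevisan, L. (2000). A PCP characterization of NP with optimal amortized query complexity. In *Proceedings of STOC*.

Tao, T., & Ziegler, T. (2012). The inverse conjecture for the Gowers norm over finite fields in low characteristic. *Annals of Combinatorics, 16*.
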